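# Surviving Actions in Three-Player Matching $m$-Action Games: A Sharp Threshold and a Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning in games can drive some actions out of use. In the three-player matching $m$-action game, simulations by Fujimoto, Ariu, and Abe suggest that a positive competition force $\gamma$ leaves only two of the $m\ge3$ actions in use. We examine how far this holds when the synchronization force $\alpha$ is negative. The boundary turns out to be $\gamma^*=|\alpha|\beta/\sqrt{\alpha^2+4\beta^2}$, where $\beta$ is the rotation force. For $\gamma>\gamma^*$, continuous-time Follow the Regularized Leader collapses to two actions from an open set of initial conditions. For $0<\gamma<\gamma^*$, it does so from none, and neither does any other rule that plays actions of nearly maximal cumulative payoff. If such a rule also has no regret and the players meet at long-run rate $\bar\sigma$, then for every $\gamma>0$ at least $\min\{m,\ \bar\sigma(1+|\alpha|/\gamma)/4-3/2\}$ actions survive. Finally, for $0<\gamma<2|\alpha|$, we construct a replicator cycle with exactly three survivors. It shows that the dependence on $\bar\sigma$ cannot be removed, and that no strict Lyapunov function exists for $m=3$ in this range.

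## 1 Introduction

In learning in games, agents repeatedly shift probability toward the actions that have paid well. A standard model is Follow the Regularized Leader (FTRL), which includes the replicator dynamics [2]. These dynamics often cycle instead of reaching an equilibrium [3, 5]. An equilibrium analysis then need not tell us even which actions remain in use.

Cycling among three players goes back to Jordan's game [4]. Gaunersdorfer and Hofbauer [5] described such behavior through Shapley polygons, which are limit cycles of the best-response dynamics. Later work connected the best-response dynamics with time averages of the replicator dynamics [6] and with no-regret learning [7]. Viossat [8] showed that an attracting cycle can eliminate every action used in a correlated equilibrium. More recently, Abbadi, Laraki, and Mertikopoulos [9] studied what the players' preferences alone can predict about FTRL.

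Fujimoto, Ariu, and Abe [1] introduced the Three-Player Matching $m$-Action ($m$-3MA) game and described it by three forces: synchronization $\alpha$, rotation $\beta$, and competition $\gamma$. For $m\ge3$, their theorem on the dynamics gives a Lyapunov function for the replicator dynamics at $\gamma=0$ [1, Thm. 4]. For $\gamma>0$, they report from simulations that the players come to compete more often and use only two actions [1, Sec. 5.3]. To our knowledge, no rigorous result on this collapse was available.

This study treats the regime $\alpha<0<\gamma$ and proves three results.

- Theorem 1 locates the exact boundary of the collapse. Below it, the collapse fails on every trajectory.
- Theorem 2 bounds the number of surviving actions from below. If the players keep competing at a given positive rate and $\gamma$ is small enough, all $m$ actions survive.
- Theorem 3 constructs a cycle that limits both lower bounds. It also shows that [1, Thm. 4] cannot be extended to small $\gamma>0$.

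The rescaling that we use follows [6, 7]. Analyzing the two-action cycle and comparing it with an unused action follows [5, 8]. Our contributions are the threshold, its validity for all trajectories, the counting argument behind Theorem 2, and the example.

## 2 Preliminary

### 2.1 The game

Players X, Y, and Z each choose one of $m\ge3$ actions. If exactly two choose the same action, X beats Y, Y beats Z, and Z beats X. The winner gets $a$ and the loser gets $b$. A player who is alone gets $c$. If all three meet, each gets $\epsilon$. As in [1], we assume $b<c<a$ and $b<\epsilon<a$.

Subtracting a constant, we take $c=0$. The three forces are then $\alpha=\epsilon$, $\beta=a-b$, and $\gamma=a+b$. **We assume $\alpha<0<\gamma$ throughout** and write
$$d:=-b,\qquad \kappa:=-\alpha,\qquad \theta:=\frac{\gamma}{\gamma+\kappa}.$$
Note that $0<\kappa<d<a$ and $\gamma+\kappa<a$. Under mixed strategies $x,y,z$, action $i$ pays X
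$$f(y_i,z_i)=ay_i-dz_i-(\gamma+\kappa)y_iz_i .$$
Every definition given for X applies to Y and Z by the cyclic shift $\mathrm X\to\mathrm Y\to\mathrm Z\to\mathrm X$.

### 2.2 Learning algorithms

A *play* is a measurable path $(x(t),y(t),z(t))$, $t\ge0$. Discrete time is included by holding strategies constant on unit intervals. The *score* of action $i$ and the leading score are
$$x_i^\dagger(t)=x_i^\dagger(0)+\int_0^t f(y_i,z_i),\qquad L_X=\max_i x_i^\dagger .$$
Let $u_X$ be X's expected payoff. A play is

- *leader-following* if $L_X-x\cdot x^\dagger=o(t)$, and likewise for Y and Z;
- *no-regret* if $L_X(t)\le\int_0^tu_X+o(t)$, and likewise for Y and Z.

The first condition is a version of the mean-based property of [10].

Continuous-time FTRL sets $x=\arg\max_x\{x\cdot x^\dagger-h_X(x)\}$. We allow any continuous, strongly convex regularizers on the simplex, possibly different for each player. The entropic regularizer gives the replicator dynamics.

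FTRL has both properties. Comparing $x$ with a leading action gives
$$L_X-x\cdot x^\dagger\le \max h_X-\min h_X. \tag{1}$$
Moreover, $\max_x\{x\cdot x^\dagger-h_X(x)\}$ has time derivative $u_X$ and stays within a constant of $L_X$.

Fictitious play is also leader-following. So is discrete-time FTRL, with or without optimism, if its step sizes satisfy $t\eta_t\to\infty$.

### 2.3 Survival and meetings

Action $i$ *dies* if $\frac1t\int_0^t(x_i+y_i+z_i)\to0$, and it *survives* otherwise. The expected number of pairs that meet and its long-run rate are
$$\sigma=x\cdot y+y\cdot z+z\cdot x,\qquad \bar\sigma=\limsup_{t\to\infty}\frac1t\int_0^t\sigma .$$
If only two actions are used, then $\sigma\ge1$.

## 3 Characterization of Long-Run Play

We rescale time and scores by the same large factor. Fast oscillations can then appear as correlation among the players, so the limit must allow it.

A *limit play* consists of Lipschitz scores $w=(x^\dagger,y^\dagger,z^\dagger)$ and a measurable family $\mu_t$ of distributions on pure profiles. Let $x,y,z$ be the marginals of $\mu_t$, and let $p_i^{YZ}$ be the probability that Y and Z both choose $i$. For almost every $t$, and cyclically in the players, we require
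$$\dot x_i^\dagger=ay_i-dz_i-(\gamma+\kappa)p_i^{YZ}, \tag{2}$$
$$x_i>0\ \Rightarrow\ x_i^\dagger=L_X. \tag{3}$$
For a limit play, we put $\sigma_i=p_i^{XY}+p_i^{YZ}+p_i^{ZX}$ and $\sigma=\sum_i\sigma_i$.

**Lemma 1 (Rescaling).** *Let $R_n\to\infty$. Let $w_n$ be the scores either of one fixed leader-following play, or of continuous-time FTRL trajectories with fixed regularizers and bounded $w_n(0)/R_n$. Along a subsequence, $w_n(R_nt)/R_n$ converges locally uniformly, and the profile distributions at times $R_nt$ converge weak-\*, to a limit play.*

See Appendix A.1 for the proof.

For a fixed leader-following play, the limit starts from $w(0)=0$. An action that is unused in the limit keeps score zero, so its presence forces
$$L_X,\ L_Y,\ L_Z\ \ge 0\quad\text{at all times.} \tag{4}$$
Both of our lower bounds come from this constraint.

Now consider limit plays that use only actions 1 and 2. Put $\xi_X=x_1^\dagger-x_2^\dagger$. Call the state *split* if $\xi=(\xi_X,\xi_Y,\xi_Z)$ has both a positive and a negative entry.

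**Lemma 2 (Two-action limit plays).** *Suppose that a limit play uses only actions 1 and 2.*

*(a) Once split, it remains split, and its future is uniquely determined. It runs through phases with pure profiles, in which each player successively wins, is alone, and loses. The lengths of consecutive complete phases satisfy*
$$\beta\tau_n=\kappa\tau_{n-1}+\beta\tau_{n-2}. \tag{5}$$

*(b) If $\xi(0)=0$, there is $t_0\in[0,\infty]$ such that $\xi=0$ up to time $t_0$ and the state is split afterwards.*

See Appendix A.2 for the proof. The characteristic roots of (5) are $r$ and $-1/r$, where $r>1$ and $r-1/r=\kappa/\beta$.

## 4 Collapse to Two Actions

### 4.1 Full analysis

Define
$$\gamma^*:=\frac{\kappa\beta}{\sqrt{\kappa^2+4\beta^2}} .$$
Since $\beta>2\kappa$, we have $0.48\kappa<\gamma^*<\kappa/2$.

**Theorem 1 (Sharp threshold).** *Let $m\ge3$ and $\alpha<0<\gamma$.*

*(i) If $\gamma<\gamma^*$, there is $\omega>0$, depending only on the game, such that every leader-following play and every pair $J$ of actions satisfy*
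$$\liminf_{t\to\infty}\frac1t\int_0^t\sum_{i\notin J}(x_i+y_i+z_i)\ \ge\ \omega .$$
*In particular, at least three actions survive.*

*(ii) If $\gamma>\gamma^*$, then for any regularizers, continuous-time FTRL has a nonempty open set of initial scores from which $x_i,y_i,z_i\to0$ for all $i\ge3$.*

See Appendix A.3 for the proof.

*Proof sketch.* On the two-action cycle, phase lengths grow by the factor $r$. A player gains at rate $a$ for one phase and, two phases later, loses at rate $d$ for $r^2$ times as long. The cycle therefore stays ahead of an unused action when $a>dr^2$ and falls behind it when $a<dr^2$. These conditions are $\gamma>\gamma^*$ and $\gamma<\gamma^*$. By Lemma 2, the only other two-action behavior is a persistent tie, which also violates (4) below the threshold. ∎

### 4.2 Interpretation

**The sign of $\gamma$ is not enough.** The simulation in [1] with $\alpha<0<\gamma$ uses $(a,b,\epsilon)=(1.1,-0.9,-0.1)$. There $\gamma=0.2$ exceeds $\gamma^*\approx0.05$. For $(a,b,\epsilon)=(1.02,-0.98,-0.1)$, all three forces have the same signs and the players rank the outcomes in the same order. Yet no trajectory collapses to two actions.

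**The equilibria give a different boundary.** All Nash equilibria are symmetric [1, Thm. 1]. If one of them omits an action, every used action satisfies $f(x_i,x_i)\ge0$, that is, $x_i\le\theta$. An equilibrium on two actions therefore requires $\gamma\ge\kappa$. For $\gamma^*<\gamma<\kappa$, learning can settle on two actions even though no equilibrium is supported on them.

## 5 The Number of Surviving Actions

### 5.1 Lower bound

When $\gamma$ is far below the threshold, sustained competition requires many more than three actions.

**Theorem 2 (Competition keeps actions alive).** *Let $m\ge3$ and $\alpha<0<\gamma$. Consider a leader-following, no-regret play in which exactly $k$ actions survive. If $k<m$, then*
$$\bar\sigma\le(4k+6)\,\theta .$$
*Hence every such play satisfies*
$$k\ \ge\ \min\Big\{m,\ \frac{\bar\sigma}{4}\Big(1+\frac{|\alpha|}{\gamma}\Big)-\frac32\Big\},$$
*and all $m$ actions survive whenever $\bar\sigma>(4m+2)\theta$.*

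See Appendix A.4 for the proof.

*Proof sketch.* By (4) and no regret, all three leading scores lie in a narrow band above zero. Meetings at an action lower the sum of its three scores. Thus, few meetings can occur there while the third player's score is near zero. When that score is very negative, the third player avoids the action, and the loser's score there can only fall. The narrow band then limits these meetings as well. ∎

The bound does not involve $\beta$, the regularizers, or the initial condition. For small $\gamma/|\alpha|$, it shows that frequent competition and few surviving actions, the two effects attributed to $\gamma>0$ in [1], exclude each other.

### 5.2 A cycle with three survivors

The players can still eliminate actions if they rarely meet. In the next example, they chase one another around three actions.

**Theorem 3 (Rotating cycle).** *Let $\alpha<0$ and $0<\gamma<2|\alpha|$. For $m=3$, the replicator dynamics have a nonconstant interior periodic orbit with*
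$$\frac{3\theta}{1+3\theta}<\bar\sigma<3\theta .$$
*For every $m>3$, some interior replicator trajectory converges to this orbit on the face of actions $1,2,3$.*

See Appendix A.5 for the proof.

*Proof sketch.* The profiles in which $y$ and $z$ are cyclic shifts of $x$ form an invariant triangle. Its center and its boundary both repel, so it contains a periodic orbit. Payoffs on this orbit are positive, so additional actions decay near it. ∎

This example has three consequences.

1. Theorem 2 must depend on $\bar\sigma$, and its bound has the correct order $\theta$ for $k=3$.
2. For $m=3$, no function is strictly monotone along all nonstationary interior replicator trajectories. Thus, when $\alpha<0$, the hypothesis $\gamma=0$ in [1, Thm. 4] cannot be relaxed to small $\gamma>0$, even with a different Lyapunov function.
3. The number three in Theorem 1(i) is optimal, as follows.

**Corollary 1 (Minimum number of survivors).** *Let $m\ge3$ and $\alpha<0<\gamma$. The minimum number of survivors over interior replicator trajectories is $2$ if $\gamma>\gamma^*$, and $3$ if $\gamma<\gamma^*$.*

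*Proof.* A single survivor would give a limit play with $L_X(t)=-\kappa t$, contrary to (4). The rest follows from Theorems 1 and 3. ∎

## 6 Conclusion

For $\alpha<0$, we found that the collapse of $m$-3MA to two actions begins at an explicit positive threshold, slightly below $|\alpha|/2$. Below it, no leader-following rule collapses to two actions. With no regret, we also obtained a lower bound on the number of survivors that grows as $\bar\sigma|\alpha|/\gamma$ until it reaches $m$. A rotating cycle showed why the meeting rate has to enter this bound.

We have not treated $\gamma=\gamma^*$, and we have not shown that almost every trajectory collapses above the threshold. It also remains open whether the factor $k$ in Theorem 2 is necessary for large $k$, and how many actions survive from a typical initial condition when $\gamma$ is small.

## Appendix A: Proofs

Statements about derivatives and distributions of limit plays hold almost everywhere. We use the fact that a Lipschitz function has derivative zero almost everywhere on each of its level sets. We write $v_+=\max\{v,0\}$.

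### A.1 Proof of Lemma 1

The rescaled scores are uniformly Lipschitz, and the distributions are bounded. The Arzelà–Ascoli and Banach–Alaoglu theorems give a convergent subsequence. The integral form of (2) is linear in the distribution, so it passes to the limit.

By leader-following, or by (1), the rescaled quantity $\sum_ix_i(L_X-x_i^\dagger)$ tends to zero locally uniformly. Each term is the product of a weak-\* convergent factor and a uniformly convergent factor. In the limit, its integral over any bounded interval is therefore zero. All terms are nonnegative, which gives (3). ∎

The same argument shows that the limit plays on $[0,1]$ with $w(0)=0$ form a sequentially compact set.

### A.2 Proof of Lemma 2

Put $\hat x=x_1-x_2$. With two actions, $p_1^{YZ}-p_2^{YZ}=(\hat y+\hat z)/2$. Thus (2) gives
$$\dot\xi_X=\frac{\beta-\kappa}{2}\,\hat y-\frac{\beta+\kappa}{2}\,\hat z. \tag{6}$$
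By (3), $\hat x=\operatorname{sign}\xi_X$ whenever $\xi_X\ne0$.

On the set $\{\xi_X=0\}$, we have $\dot\xi_X=0$. Then (6) forces $|\hat z|<1$, and hence $\xi_Z=0$. By cyclic symmetry, at almost every time either $\xi=0$ or all three entries are nonzero. In the latter case the profile is pure, and (6) gives the following rates for the *leads* $|\xi_X|,|\xi_Y|,|\xi_Z|$.

- If all three players meet, every lead changes at rate $-\kappa$.
- Otherwise, the leads of the winner, the loser, and the lone player change at rates $\beta$, $-\beta$, and $\kappa$, respectively.

Let $\Delta^+$ and $\Delta^-$ be the sums of the positive parts and of the negative parts of the entries of $\xi$. In the second case, one of these sums is constant and the other increases. Hence $\min\{\Delta^+,\Delta^-\}$ is nondecreasing, so a split state remains split. While this minimum is zero, $\Delta^++\Delta^-$ is nonincreasing. This proves (b).

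If an entry vanishes in a split state, the other two have opposite signs. By (6), that entry crosses zero at speed $\beta$. Switching times are therefore locally finite, and the future is unique.

In each phase, only the loser's lead decreases. When it reaches zero, the loser joins the lone player and becomes the winner. This gives the stated order of roles. A player's lead is zero at the start of its winning phase and at the end of its losing phase. Hence $\beta\tau_{n-2}+\kappa\tau_{n-1}-\beta\tau_n=0$. ∎

### A.3 Proof of Theorem 1

We have $\gamma/\beta=(a-d)/(a+d)$ and
$$\frac{r^2-1}{r^2+1}=\frac{r-1/r}{r+1/r}=\frac{\kappa}{\sqrt{\kappa^2+4\beta^2}}=\frac{\gamma^*}{\beta}.$$
Thus $a-dr^2$ has the sign of $\gamma-\gamma^*$.

**Proof of (i).** Suppose that a limit play on $[0,1]$ starts from $w(0)=0$ and uses only two actions, say 1 and 2. Then (4) holds. Take $t_0$ from Lemma 2(b).

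Suppose first that $t_0>0$. Up to time $t_0$, both actions have the leading score for every player. Summing (2) over these two actions and the three players gives
$$2(\dot L_X+\dot L_Y+\dot L_Z)=3\gamma-(\gamma+\kappa)\sigma\le2\gamma-\kappa<0.$$
Here we used $\sigma\ge1$ and $\gamma<\gamma^*<\kappa/2$. This contradicts (4).

Suppose next that $t_0=0$. The loser's lead is positive at the start of any phase, so no phase starts at time $0$. The phases therefore accumulate at $0$, and their indices extend to $-\infty$. By (5),
$$\tau_n=Cr^n+C'(-r)^{-n}.$$
Positivity as $n\to-\infty$ forces $C'=0$ and $C>0$.

A player's leading score changes at rates $a$, $0$, and $-d$ in its three roles. At the end of phase $n$, the loser's leading score is therefore
$$\sum_{j\ge0}(a\tau_{n-2-3j}-d\tau_{n-3j})=\frac{Cr^{n-2}(a-dr^2)}{1-r^{-3}}. \tag{7}$$
This is negative, again contradicting (4).

Consequently, for each pair $J$, the continuous functional $\int_0^1\sum_{i\notin J}(x_i+y_i+z_i)$ is positive on the compact set of limit plays starting from zero. Let $\omega>0$ be its minimum over this set and all pairs. Applying Lemma 1 along times that attain the lower limit proves (i).

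**Proof of (ii).** We construct a reference path, prove that it is stable among limit plays, and transfer this to FTRL.

*Step 1: The reference path.* Let $W(t)$ be the score path that starts from zero and runs through the two-action cycle with $\tau_n=r^n$, $n\in\mathbb Z$.

By (5), each player's score difference takes the same value at all of its switching times. These times accumulate at zero, so the value is zero. Thus each player always uses the better of actions 1 and 2.

The cycle has six phases, so $W(r^6t)=r^6W(t)$. The local minima of the scores of the played actions are given by (7), which is now positive. These scores are therefore at least $c_0t$ for some $c_0>0$. The actions $i\ge3$ have score zero. Fix a time $s$ in the interior of phase $0$.

*Step 2: Stability.* Let $|w(0)-W(s)|\le\delta$, with $\delta$ small. First consider the path $w$ from this point that ignores the actions $i\ge3$ and follows Lemma 2(a).

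The remaining length of phase $0$, and the lengths $\tau_1$ and $\tau_2$, are linear in the initial leads. Hence (5) gives
$$\tau_n=\lambda r^n+C'(-r)^{-n}\quad(n\ge1),\qquad \lambda=1+O(\delta),\quad C'=O(\delta).$$
The path $\lambda W((t+s')/\lambda)$ has phase lengths $\lambda r^n$. Choose $s'=s+O(\delta)$ so that the difference between the $n$-th switching times of the two paths tends to zero. This difference is then $O(\delta r^{-n})$.

The two velocities are bounded and differ only on a set of total length $O(\delta)$. Thus, for a constant $K$ independent of $\delta$,
$$\big|w(t)-\lambda W((t+s')/\lambda)\big|\le K\delta\qquad(t\ge0). \tag{8}$$

Fix $\delta$ small enough that $\lambda\in[1/2,2]$ and that, by (8), every action $i\ge3$ trails each player's leader by at least $c_0(t+s)/2$. Any limit play from $w(0)$ agrees with this path until such an action becomes a leader. This never happens, so the path is the only limit play from $w(0)$.

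Now fix a large integer $N$, and put $\rho=\lambda r^{6N}$ and $t_1=\rho s-s'$. For $N$ large enough, $t_1>0$ and $\rho\ge\max\{2,2K\}$. By (8) and self-similarity,
$$|w(t_1)-\rho W(s)|\le K\delta\le\rho\delta/2. \tag{9}$$

*Step 3: Transfer to FTRL.* Let $B_R$ be the open ball of radius $\delta R$ around $RW(s)$. We claim that, for all sufficiently large $R$, every FTRL trajectory starting in $B_R$ has two properties:

- it later enters $B_{R'}$ for some $R'\ge2R$;
- until then, every action $i\ge3$ trails each player's leader by at least $c_0sR/4$.

Otherwise, take counterexamples with $R_n\to\infty$. By Lemma 1, a subsequence converges to a limit play covered by Step 2. By (9) and the bound on the trailing actions, this limit has both properties with strict margins on $[0,t_1]$. Uniform convergence gives a contradiction.

Start in $B_R$ for a large $R$ and iterate the claim. Scores move at bounded speed, so the successive time intervals cover $[0,\infty)$. Hence $L_X-x_i^\dagger\to\infty$ for $i\ge3$. By (1), the product $x_i(L_X-x_i^\dagger)$ is bounded, so $x_i\to0$. The same holds for Y and Z. ∎

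### A.4 Proof of Theorem 2

Apply Lemma 1 along times that attain $\bar\sigma$, and restrict the limit play to $[0,1]$. It starts from zero, uses at most $k$ actions, and has $\int_0^1\sigma=\bar\sigma$. Since $k<m$, (4) holds.

A pure profile has total payoff $0$, $\gamma$, or $-3\kappa$ when zero, one, or three pairs meet, respectively. The expected total payoff is thus at most $\gamma\sigma$. No regret gives
$$L_X+L_Y+L_Z\le\gamma\bar\sigma\qquad\text{on }[0,1]. \tag{10}$$

Fix $\ell>0$. Call the mass $p_i^{XY}(t)$ *shallow* if $z_i^\dagger(t)>-\ell$, and *deep* otherwise. Define these terms cyclically for the other pairs. We bound the integrals of the two kinds of mass separately.

**Shallow mass.** Let $E_i(t)=\int_0^t\sigma_i$ and $N_i=\int_0^1(x_i+y_i+z_i)$, so that $\sum_iN_i=3$. Summing (2) over the players gives
$$x_i^\dagger+y_i^\dagger+z_i^\dagger\le\gamma N_i-(\gamma+\kappa)E_i(t).$$
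If there is positive shallow mass at action $i$, then two of these scores are nonnegative by (3) and (4), and the third exceeds $-\ell$. This can happen only while
$$E_i(t)<\frac{\ell+\gamma N_i}{\gamma+\kappa}.$$
Since $\dot E_i=\sigma_i$, the right-hand side also bounds the total shallow mass at $i$. Summing over the $k$ survivors,
$$\text{shallow mass}\le\frac{k\ell+3\gamma}{\gamma+\kappa}. \tag{11}$$

**Deep mass.** Fix an action $i$ and the pair X, Y. Define the Lipschitz functions
$$\chi=\min\{1,\,(-z_i^\dagger)_+/\ell\},\qquad g=(y_i^\dagger)_+ .$$
The mass $p_i^{XY}$ is deep exactly when $\chi=1$.

Where $\chi>0$, we have $z_i^\dagger<0\le L_Z$. Then $z_i=0$ by (3), and $\dot y_i^\dagger=-d\,x_i$ by (2). On this set,
$$\dot g=-d\,x_i\,\mathbf 1\{y_i^\dagger\ge0\}\le-d\,p_i^{XY}.$$
The equality also holds on $\{y_i^\dagger=0\}$, where both sides vanish almost everywhere. The inequality holds because $p_i^{XY}\le x_i$, and because $p_i^{XY}>0$ implies $y_i^\dagger=L_Y\ge0$.

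Next, $\gamma+\kappa<a$ and $p_i^{XY}\le x_i$ give
$$-\dot z_i^\dagger=d\,y_i-ax_i+(\gamma+\kappa)p_i^{XY}\le d\,y_i .$$
Hence $\dot\chi\le d\,y_i/\ell$. We also have $0\le g\le L_Y$. The product $\chi g$ is nonnegative and vanishes at time zero, so
$$0\le\int_0^1(\chi\dot g+g\dot\chi)\le-d\int_0^1\chi\,p_i^{XY}+\frac d\ell\int_0^1L_Y\,y_i .$$
Sum over $i$, using $\sum_iy_i=1$, and then over the three pairs. By (10),
$$\text{deep mass}\le\frac1\ell\int_0^1(L_X+L_Y+L_Z)\le\frac{\gamma\bar\sigma}{\ell}. \tag{12}$$

Adding (11) and (12) with $\ell=2\gamma$ gives $\bar\sigma\le(2k+3)\theta+\bar\sigma/2$. This is the first claim. The other two follow by rearranging and using $k\le m-1$. ∎

### A.5 Proof of Theorem 3

**An invariant triangle.** Let $m=3$, with indices modulo 3. The set defined by $y_i=x_{i-1}$ and $z_i=x_{i+1}$ is invariant, because the dynamics commute with cyclic shifts of the players and of the actions. On this set, put
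$$e=x_1x_2+x_2x_3+x_3x_1,\qquad T=3x_1x_2x_3 .$$
Then $\sigma=3e$, and every player has payoff $u=(\gamma+\kappa)(\theta e-T)$. The dynamics are $\dot x_i=x_i(f_i-u)$, where $f_i=f(x_{i-1},x_{i+1})$. Since $\sum_if_i=(\gamma+\kappa)(\theta-e)$, we obtain
$$\dot T=\Psi T,\qquad \Psi=\sum_if_i-3u=(\gamma+\kappa)\big(\theta-(1+3\theta)e+3T\big). \tag{13}$$

**Existence of the orbit.** On $[0,1]^2$, the function $f$ is strictly increasing in its first argument and strictly decreasing in its second. If $x_1$ is a largest coordinate, then
$$f_2=f(x_1,x_3)\ge f(x_2,x_1)=f_3,$$
with equality only if $x_1=x_2=x_3$. So the center is the only interior rest point.

Write $x=(1/3,1/3,1/3)+v$. Then $e=1/3-|v|^2/2$ and $T=1/9-|v|^2/2+3v_1v_2v_3$. Hence
$$\Psi=(\gamma+\kappa)\big(\tfrac12(3\theta-2)|v|^2+9v_1v_2v_3\big).$$
The assumption $\gamma<2\kappa$ means $\theta<2/3$. Thus $T$ strictly decreases in a punctured neighborhood of its unique maximum, the center. No other orbit accumulates at the center in forward time.

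On the open edge $x_3=0$, we have $f_2=ax_1>-d\,x_2=f_1$. By symmetry, every boundary orbit converges to a vertex, where $\Psi=\gamma>0$.

We now use the average Lyapunov theorem [11, Thm. 12.2.1]. It concerns a flow on a simplex with invariant boundary, and a differentiable function $T\ge0$ that vanishes exactly on the boundary and satisfies $\dot T=\Psi T$ with $\Psi$ continuous. If every boundary orbit has $\int_0^t\Psi>0$ for some $t>0$, then all interior orbits eventually stay in a compact subset of the interior.

These hypotheses hold here. Any interior orbit other than the center therefore has a compact limit set without rest points. By the Poincaré–Bendixson theorem, this set is a periodic orbit $\Gamma$.

**The payoff on $\Gamma$ is positive.** At interior points other than the center,
$$e^2-T=\tfrac12\sum_i x_i^2(x_{i-1}-x_{i+1})^2>0\qquad\text{and}\qquad\sqrt T<\tfrac13 .$$
At a maximum of $T$ on $\Gamma$, we have $\Psi=0$. By (13), $3T\ge(1+3\theta)\sqrt T-\theta$ at that point, which reads
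$$(3\sqrt T-1)(\sqrt T-\theta)\ge0 .$$
Hence $\sqrt T\le\theta$ at the maximum, and so on all of $\Gamma$. It follows that $T\le\theta\sqrt T<\theta e$, that is, $u>0$ on $\Gamma$.

**The meeting rate.** Let brackets denote averages over a period. Since $\langle\Psi\rangle=0$, (13) gives
$$(\gamma+\kappa)(\theta-\langle e\rangle)=3\langle u\rangle>0,\qquad (1+3\theta)\langle e\rangle=\theta+3\langle T\rangle>\theta .$$
These are the stated bounds on $\bar\sigma=3\langle e\rangle$.

**More than three actions.** For $m>3$, the orbit $\Gamma$ lies in the invariant face of actions $1,2,3$. Along $\Gamma$, each transverse coordinate $q\in\{x_j,y_j,z_j:j\ge4\}$ has the linearized equation $\dot q=-uq$. All transverse Floquet multipliers therefore equal $\exp(-\oint u)<1$.

It follows that the stable subspace of the linearized Poincaré map projects onto the whole space of transverse coordinates. The vector field is polynomial, so the stable manifold theorem gives a local manifold, tangent to this subspace, whose points converge to $\Gamma$. This manifold contains points at which all transverse coordinates are positive. Any such point sufficiently close to $\Gamma$ is the required interior initial condition. ∎
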